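# Evolutionary Stability without Regularity: Brown–von Neumann–Nash, Smith, and ESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A boundary ESS was known to be locally asymptotically stable for the Brown–von Neumann–Nash dynamics under a regularity assumption. We prove that in a finite symmetric two person game *every* ESS is locally asymptotically stable for this dynamics, and for its generalizations with rate functions that are nondecreasing near zero. For the Smith dynamics and the logit dynamics the corresponding statements are false.

## 1 Introduction

The definition of an evolutionarily stable strategy (ESS) by Maynard Smith and Price (1973) mentions no dynamics, so its name has to be justified anew for each model of adjustment. For the replicator dynamics this took two steps. Taylor and Jonker (1978) treated *regular* ESS, against which every unused strategy does strictly worse than the used ones. Hofbauer, Schuster and Sigmund (1979) and Zeeman (1980) then removed this restriction. The second step matters: a pure ESS is regular only if it is a strict equilibrium, and then the second ESS condition has no work to do.

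Hofbauer (2000) turned to the dynamics that go back to Brown, von Neumann and Nash. He proved global stability in negative semidefinite games, and hence for interior ESS, under the best response dynamics, its smoothed versions, and a family containing the Brown–von Neumann–Nash (BNN) dynamics. For boundary ESS he reported local stability under the best response dynamics (Hofbauer 1995). Under the BNN dynamics he reported it only with an added regularity assumption (Berger and Hofbauer 1998).

The global theory was extended by Hofbauer and Sandholm (2009). The closest local result is due to Sandholm (2010): every *regular* ESS is asymptotically stable for the separable excess payoff dynamics, which include BNN, and for the impartial pairwise comparison dynamics, which include that of Smith (1984). Zusai (2020a, b) gives a unified treatment and completes a step in the Lyapunov argument, again for regular ESS. As far as I know, it has remained undecided for both classes whether regularity is needed.

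The answer differs between the two classes. In a single population, every ESS of a matrix game is locally asymptotically stable for the BNN dynamics. The same holds for all separable excess payoff dynamics whose rate functions are nondecreasing near zero. The proof also covers $C^1$ payoffs, if the ESS condition is imposed on their derivative. In contrast, there is a matrix game whose only symmetric equilibrium is an ESS that is unstable for the Smith dynamics.

Sections 2 and 3 introduce the equilibria and the dynamics. Section 4 constructs a Lyapunov function for BNN and applies it also to Nash's map with small steps. Section 5 treats general rate functions and the speed of convergence. The counterexamples are in section 6.

## 2 Equilibria and ESS

Let $\Delta\subset\mathbb R^n$ be the simplex of population profiles, $\mathbb R^n_0=\{\xi:\sum\xi_i=0\}$, and $|\cdot|$ the Euclidean norm. Strategy $i$ earns $\pi_i(x)$ at the profile $x$, where $\pi$ is $C^1$ on a neighbourhood of $\Delta$. In a *matrix game*, $\pi(x)=Ax$. We write

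$$r_i(x)=\pi_i(x)-x\cdot\pi(x),\qquad k_i(x)=[r_i(x)]_+ \tag{1}$$

for the excess payoffs and their positive parts. Thus $\hat x$ is an equilibrium iff $k(\hat x)=0$. For an equilibrium $\hat x$ put

$$I=\{i:\hat x_i>0\},\qquad J=\{j:r_j(\hat x)=0\}\supseteq I,\qquad m=\min_{i\in I}\hat x_i .$$

The set $BR(\hat x)$ of best replies is the face of $\Delta$ spanned by $J$. The vectors $q-\hat x$ with $q\in BR(\hat x)$ generate the closed cone

$$K=\{\xi\in\mathbb R^n_0:\ \xi_j\ge0\text{ for }j\notin I,\quad \xi_j=0\text{ for }j\notin J\}.$$

In a matrix game, an equilibrium $\hat x$ is an *ESS* if $q\cdot Aq<\hat x\cdot Aq$ for all $q\in BR(\hat x)$, $q\neq\hat x$. For such $q$ we have $(q-\hat x)\cdot Aq=(q-\hat x)\cdot A(q-\hat x)$. This gives the familiar equivalent condition that, for some $\kappa>0$,

$$\xi\cdot A\xi\le-\kappa|\xi|^2\qquad\forall\,\xi\in K. \tag{2}$$

For nonlinear $\pi$, the term ESS will always mean an equilibrium satisfying (2) with $A=D\pi(\hat x)$. For such payoffs this is stronger than mere uninvadability.

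An ESS is *regular* if $I=J$. Then $K$ is a linear subspace, and the unused strategies simply decline near $\hat x$. If $I\ne J$, unused strategies may grow arbitrarily close to $\hat x$, and the form $\xi\cdot A\xi$ may take positive values on the span of $K$.

## 3 Dynamics

The *BNN dynamics* of Brown and von Neumann (1950) is

$$\dot x_i=k_i(x)-x_i\sum_j k_j(x). \tag{3}$$

It is the continuous time version of the map of Nash (1951), which we write with a step size $h>0$:

$$x\mapsto \frac{x+hk(x)}{1+h\sum_j k_j(x)} . \tag{4}$$

More generally, let $f_i:\mathbb R_+\to\mathbb R_+$ be continuous with $f_i(0)=0$ and $f_i(u)>0$ for $u>0$. The *separable excess payoff dynamics* is

$$\dot x_i=f_i(k_i)-x_i\sum_j f_j(k_j). \tag{5}$$

With a common $f$ this is the family in section 6 of Hofbauer (2000).

The *logit dynamics* is the standard smoothed best response dynamics, see Fudenberg and Levine (1998):

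$$\dot x_i=\frac{e^{\pi_i/\varepsilon}}{\sum_j e^{\pi_j/\varepsilon}}-x_i . \tag{6}$$

Finally, we consider the *pairwise comparison dynamics*

$$\dot x_i=\sum_j x_j\,\phi(\pi_i-\pi_j)-x_i\sum_j\phi(\pi_j-\pi_i),\qquad \phi(u)=[u]_+^{\alpha},\quad \alpha>0 . \tag{7}$$

The case $\alpha=1$ is the *Smith dynamics*. Where solutions are not unique, our statements refer to all of them.

## 4 Evolutionarily stable strategies

Fix an ESS $\hat x$ and let

$$w(x)=(\hat x-x)\cdot\pi(x)=\hat x\cdot r(x).$$

This advantage of the ESS over the population drives the stability proof of Hofbauer, Schuster and Sigmund (1979). Here it will serve to correct the classical function $V=\frac12\sum k_i^2$ of Brown and von Neumann (1950) and Hofbauer (2000).

Sandholm (2010) also corrects $V$, by adding a multiple of the mass on unused strategies, which decreases near a regular ESS. We shall instead *subtract* almost all of the least value of $V$ that is compatible with the current value of $w$.

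### 4.1 The basic estimate

Under (3) and (5) the state $x$ moves towards a target $q\in\Delta$. In this section and the next, a prime on $\pi$, $r$ or $w$ denotes the derivative at $x$ in the direction $q-x$. The difficulty is that (2) applies to $q-\hat x$ but not to $q-x$.

**Lemma 4.1** *Let $\hat x$ be an ESS. There are $\delta\in(0,1)$, $c>0$ and a neighbourhood $U$ of $\hat x$ in $\Delta$ such that the following holds for all $x\in U$.*

*(a) $w(x)\ge c|x-\hat x|^2$.*

*(b) If $q\in\Delta$ is supported on $\{i:r_i(x)>0\}$, and $\theta\in\mathbb R$ satisfies $|\theta-1|\le|q-\hat x|/m$, then*

$$q\cdot r'-(1-\delta)\,\theta\, w'\le-c\left(|q-\hat x|^2+w+q\cdot k\right). \tag{8}$$

*Proof.* Put $y=x-\hat x$, $p=q-\hat x$ and $A=D\pi(\hat x)$. The symbols $O$ and $o$ refer to $x\to\hat x$ and are uniform in $q$ and $\theta$.

(a) Let

$$\sigma=-y\cdot\pi(\hat x)=\sum_{j\notin J}x_j|r_j(\hat x)|\ge0 .$$

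Moving the mass outside $J$ to a strategy in $J$ changes $y$ by $O(\sigma)$ and produces a vector in $K$. Since $\sigma=O(|y|)$, (2) gives

$$y\cdot Ay\le-\kappa|y|^2+O(\sigma|y|). \tag{9}$$

Hence, near $\hat x$,

$$w=\sigma-y\cdot Ay+o(|y|^2)\ge\tfrac12\left(\sigma+\kappa|y|^2\right).$$

This proves (a), and shows that $\sigma=O(w)$ and $|y|=O(\sqrt w)$. Since $w\to0$, we also have

$$|p|\,w+|p|^2\sqrt w=o(|p|^2+w). \tag{10}$$

(b) Near $\hat x$ we have $r_j(x)<0$ for $j\notin J$. Therefore $q\in BR(\hat x)$, so $p\in K$ and $p\cdot\pi(\hat x)=0$. As the coordinates of $p$ sum to zero,

$$p\cdot r=p\cdot\pi(x)=p\cdot Ay+o(|p||y|). \tag{11}$$

On the other hand $p\cdot r=q\cdot k-w$, by the assumption on the support of $q$. From (2) and (11) we obtain

$$p\cdot r'=p\cdot D\pi(x)(p-y)\le-\kappa|p|^2+(w-q\cdot k)+o(|p|^2+w). \tag{12}$$

Next we differentiate $w=-y\cdot\pi(x)$ and use (11):

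$$w'=-(p-y)\cdot\pi(x)-y\cdot D\pi(x)(p-y)=-w+y\cdot D\pi(x)y+O(|p|\sqrt w).$$

The middle term is $O(w)$, and by (9) it is bounded above by $o(w)$. Consequently, for some $C>0$ and all $x$ near $\hat x$,

$$w'\le-\tfrac12w+C|p|^2 . \tag{13}$$

Moreover $w'=O(w+|p|\sqrt w)$, so (10) and the bound on $\theta$ give

$$(1-\theta)\,w'=o(|p|^2+w). \tag{14}$$

Finally, $q_i\ge(1-|p|/m)\hat x_i$ for every $i$, and $\hat x\cdot k\ge w\ge0$. Thus $q\cdot k\ge(1-|p|/m)w$, this being trivial if $|p|\ge m$. So $w-q\cdot k\le|p|w/m$. With $\delta=\min\{\frac12,\frac{\kappa}{2C}\}$ it follows that

$$w-q\cdot k\le\tfrac\delta4(w-q\cdot k)+|p|w/m. \tag{15}$$

Since $q\cdot r'=p\cdot r'+w'$, the left side of (8) equals

$$p\cdot r'+\delta w'+(1-\delta)(1-\theta)w'.$$

By (10) and (12)–(15) this is at most

$$-\tfrac\kappa2|p|^2-\tfrac\delta4w-\tfrac\delta4\,q\cdot k+o(|p|^2+w).$$

Taking $U$ and $c$ small enough yields (8). $\square$

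### 4.2 The Brown–von Neumann–Nash dynamics

**Theorem 4.2** *Every ESS, regular or not, is locally asymptotically stable for the BNN dynamics (3).*

*Proof.* With $\delta$ and $U$ from the lemma, consider

$$L(x)=\frac12\sum_ik_i(x)^2-\frac{1-\delta}{2|\hat x|^2}\,w(x)^2 . \tag{16}$$

On $U$ we have $0\le w\le\hat x\cdot k\le|\hat x||k|$, and so $\delta V\le L\le V$. For $x\in U\setminus\{\hat x\}$, part (a) gives $w>0$. Hence $\bar k=\sum k_i>0$ and $L(x)>0=L(\hat x)$.

With $q=k/\bar k$ the dynamics reads $\dot x=\bar k(q-x)$. Therefore

$$\dot L=\bar k^2\left[q\cdot r'-(1-\delta)\theta w'\right],\qquad \theta=\frac{w}{\bar k|\hat x|^2}.$$

We check the condition on $\theta$. With $p=q-\hat x$,

$$0\le\theta\le\frac{\hat x\cdot q}{|\hat x|^2}\le1+\frac{|p|}m .$$

If $|p|\ge m$, this suffices. If $|p|<m$, then $k_i>0$ for all $i\in I$, so $w=\hat x\cdot k$ and $\theta=\hat x\cdot q/|\hat x|^2\ge1-|p|/m$.

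Part (b) now gives

$$\dot L\le-c\,\bar k^2\left(|p|^2+w\right)<0\qquad\text{on }U\setminus\{\hat x\}, \tag{17}$$

so $L$ is a strict local Lyapunov function. $\square$

The decrease in (17) is strong enough to survive discretization.

**Theorem 4.3** *Every ESS of a matrix game is locally asymptotically stable for Nash's map (4), for all sufficiently small $h>0$.*

*Proof.* The map is $x\mapsto x+\tau\dot x$, where $\dot x$ is given by (3) and $\tau=h/(1+h\bar k)\in(0,h]$. In a matrix game the function (16) has a Lipschitz gradient on $\Delta$. On $U\setminus\{\hat x\}$, (17) and Lemma 4.1(a) give

$$|\dot x|^2\le2\bar k^2\left(|p|^2+|x-\hat x|^2\right)\le-C_1\dot L .$$

Hence, with $C_2$ independent of $x$ and $h$,

$$L(x+\tau\dot x)-L(x)\le\tau(1-C_2h)\dot L .$$

This is negative for $h<1/C_2$. The map is continuous and fixes $\hat x$, so Lyapunov's theorem for maps applies. $\square$

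## 5 General rate functions

For (5), the least value of the Lyapunov function compatible with $w$ has no closed form, but the same construction works.

**Theorem 5.1** *Let $\hat x$ be an ESS. Suppose that $\hat x$ is pure, or that the functions $f_i$, $i\in I$, are nondecreasing on some interval $[0,\eta]$, $\eta>0$. Then $\hat x$ is locally asymptotically stable for (5).*

*Proof.* Let $F_i(u)=\int_0^uf_i$ and $V=\sum_iF_i(k_i)$, as in Hofbauer (2000). For $s\ge0$ define

$$H(s)=\min\Big\{\sum_{i\in I}F_i(u_i):\ u_i\ge0,\ \sum_{i\in I}\hat x_iu_i=s\Big\}.$$

Let $x\in U\setminus\{\hat x\}$, so that $0<w\le\hat x\cdot k$. The vector $u=wk/(\hat x\cdot k)$ is admissible for $s=w$ and satisfies $u_i\le k_i$. Hence $0\le H(w)\le V$.

We claim that $H$ is differentiable for $s>0$ and that

$$\min_{i\in I}\frac{f_i(k_i)}{\hat x_i}\le H'(w)\le\max_{i\in I}\frac{f_i(k_i)}{\hat x_i}. \tag{18}$$

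If $I=\{i\}$, then $H=F_i$ and $w=k_i$, so the claim is clear.

Otherwise we may assume that the $f_i$, $i\in I$, are nondecreasing everywhere. Indeed, replacing $f_i(u)$ by $f_i(\min\{u,\eta\})$ changes nothing near $\hat x$. Let $u$ be a minimizer for $s>0$. There is a multiplier $\lambda$ with $f_i(u_i)\ge\lambda\hat x_i$ for $i\in I$, with equality whenever $u_i>0$. Some $u_i$ is positive, so $\lambda>0$. Therefore all $u_i$ are positive and

$$f_i(u_i)=\lambda\hat x_i\qquad(i\in I).$$

Convexity of the $F_i$ gives the first of the following inequalities, and admissibility of $(u_i+t)_{i\in I}$ for small $|t|$ gives the second:

$$H(s)+\lambda t\le H(s+t)\le\sum_{i\in I}F_i(u_i+t)=H(s)+\lambda t+o(t).$$

Thus $H'(s)=\lambda$. For $s=w$ we have $\sum_{i\in I}\hat x_i(r_i-u_i)=0$. So $k_i\le u_i$ for some $i\in I$, and $k_j\ge u_j$ for some $j\in I$. Monotonicity now gives (18).

Consider

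$$L=V-(1-\delta)H(w).$$

This function is continuous on $U$ and satisfies $\delta V\le L\le V$. In particular it vanishes only at $\hat x$. Put

$$\bar f=\sum_jf_j(k_j),\qquad q_i=f_i(k_i)/\bar f,\qquad\theta=H'(w)/\bar f .$$

Then $\dot x=\bar f(q-x)$. By (18), $\theta$ lies between the smallest and the largest of the ratios $q_i/\hat x_i$, $i\in I$. Hence $|\theta-1|\le|q-\hat x|/m$.

The functions $u\mapsto F_i([u]_+)$ are $C^1$, so Lemma 4.1(b) yields

$$\dot L=\bar f^2\left[q\cdot r'-(1-\delta)\theta w'\right]\le-c\,\bar f^2\,(w+q\cdot k) \tag{19}$$

on $U\setminus\{\hat x\}$. The function $\bar f^2w$ is continuous and positive there, so Lyapunov's theorem applies to every solution. $\square$

The monotonicity hypothesis is mild. It holds, for instance, for all powers $u^\alpha$ and for all rate functions that are analytic at $0$. For powers we also obtain the speed of convergence.

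**Theorem 5.2** *Let $f_i(u)=u^\alpha$ for all $i$, where $\alpha>0$. Every solution of (5) starting sufficiently close to an ESS $\hat x$ satisfies*

$$\max_ik_i(x(t))=O(t^{-1/\alpha}),\qquad|x(t)-\hat x|=O(t^{-1/(2\alpha)})\qquad(t\to\infty).$$

*Neither exponent can be improved in general.*

*Proof.* Let $\mu=\max_ik_i$. Then $L$ lies between two positive multiples of $\mu^{\alpha+1}$, and $\bar f^2\,q\cdot k\ge\mu^{2\alpha+1}$. So (19) implies

$$\dot L\le-c'L^{1+\alpha/(\alpha+1)}$$

for some $c'>0$, whence $L=O(t^{-(\alpha+1)/\alpha})$. This is the first bound. The second follows from $c|x-\hat x|^2\le w\le\mu$.

For $A=\operatorname{diag}(0,-1)$ the first strategy is an ESS, $\mu=x_2^2$, and $\dot x_2=-x_2^{2\alpha+1}$. Both rates are attained. $\square$

## 6 Unstable ESS

Both counterexamples place a rock–scissors–paper game among the mutants of a pure ESS. Its matrix $B$ is given by

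$$(Bz)_i=-z_i-3z_{i+1}\qquad(i \bmod 3).$$

We have

$$z\cdot Bz\le-(z_1+z_2+z_3)^2\quad\text{for }z\ge0,\qquad\xi\cdot B\xi=\tfrac12|\xi|^2\quad\text{for }\xi\in\mathbb R^3_0 . \tag{20}$$

The first inequality will keep the mutants from invading, while the second identity makes them cycle.

### 6.1 The smoothed best response dynamics

Take strategies $0,1,2,3$ with $\pi_0=0$ and $\pi_i=-x_i-3x_{i+1}$ for $i=1,2,3$ (indices mod 3). By (20), the pure strategy $e_0$ is an ESS.

**Theorem 6.1** *For this game and $0<\varepsilon<1/(2e^8+6)$, the logit dynamics (6) has exactly one rest point, and it is linearly unstable.*

*Proof.* A rest point is interior and satisfies

$$\varepsilon\log x_i+x_i=\varepsilon\log x_0-3x_{i+1}\qquad(i=1,2,3).$$

The left side increases with $x_i$, so $\operatorname{sgn}(x_i-x_{i+1})=-\operatorname{sgn}(x_{i+1}-x_{i+2})$. Three applications give $x_1=x_2=x_3=u$, where $ue^{4u/\varepsilon}=1-3u$. This equation has exactly one positive root, and the root exceeds $2\varepsilon$ for the stated $\varepsilon$.

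The linearization is $\frac1\varepsilon(\operatorname{diag}(x)-xx^T)A-\mathrm{Id}$, compare Hopkins (1999). It preserves the plane $\xi_0=0=\xi_1+\xi_2+\xi_3$ and acts there as $\frac u\varepsilon B-\mathrm{Id}$. The eigenvalues on this plane have real part $\frac{u}{2\varepsilon}-1>0$. $\square$

### 6.2 The Smith dynamics

For (7) the mutants can escape from the ESS itself. We add a strategy whose payoff rises and falls with the cycle. In one phase it attracts residents, and in another it passes them on to the cycling mutants. Cycles combined with an extra or duplicated strategy were used for a different purpose, the survival of dominated strategies, by Berger and Hofbauer (2006) and Hofbauer and Sandholm (2011).

Fix $\alpha>0$. Let $g(z)$ be the vector field (7) for the game $B$ on the three strategy simplex $\Delta_3$, and write $\rho=Bz$. We first show that the oscillations of $g$ are robust.

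**Lemma 6.2** *There are a nonempty compact set $\Gamma\subset\Delta_3$ and $\gamma\in(0,1)$ with the following properties. Every $C^1$ path $z(s)$ in $\Delta_3$ that starts in $\Gamma$ and satisfies $|dz/ds-g(z)|\le\gamma$ remains in $\Gamma$. Each interval of length $1/\gamma$ in its domain contains times $s_1<s_2$ with*

$$z_1(s_1)-z_1(s_2)\ge\gamma .$$

*Proof.* The barycentre $z^*$ is the only equilibrium of $B$. Indeed, a boundary point has an index $i$ with $z_i>0=z_{i+2}$, and then $\rho_{i+1}>\rho_i$. Uniqueness in the interior follows from (20).

We use the function of Smith (1984) and Hofbauer and Sandholm (2009),

$$\Psi=\sum_jz_j\Psi_j,\qquad\Psi_j=\frac1{\alpha+1}\sum_i[\rho_i-\rho_j]_+^{\alpha+1}.$$

It is $C^1$ and vanishes only at $z^*$. Direct computation gives

$$g\cdot\rho=(\alpha+1)\Psi,\qquad\nabla\Psi\cdot g=g\cdot Bg+\sum_jg_j\Psi_j .$$

In particular, $g$ vanishes only at $z^*$.

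Put $\xi=z-z^*$. Since $B$ maps $\mathbb R^3_0$ bijectively onto itself, near $z^*$ we have $\Psi\ge c_1|\xi|^{\alpha+1}$ with $c_1>0$, and $\Psi_j=O(|\xi|^{\alpha+1})$. As $g\cdot\rho=g\cdot B\xi$, it follows that $|g|\ge c_2|\xi|^\alpha$ with $c_2>0$. Hence, by (20),

$$\nabla\Psi\cdot g=\tfrac12|g|^2+O(|g||\xi|^{\alpha+1})>0$$

in a punctured neighbourhood of $z^*$. Choose $\psi>0$ so small that the level set $\{\Psi=\psi\}$ lies in this neighbourhood and $\Gamma=\{\Psi\ge\psi\}$ is nonempty. The first assertion then holds for all small $\gamma$.

Suppose that the second assertion fails along a sequence $\gamma\to0$. The Arzelà–Ascoli theorem gives a solution of $dz/ds=g(z)$ in $\Gamma$, defined for all $s\ge0$, along which $z_1$ is nondecreasing. A limit of its forward translates is a solution in $\Gamma$ with $z_1$ constant. The closure of this last orbit is a compact segment, possibly a point, on which $g_1=0$. Since $g\neq0$ on $\Gamma$, the component $g_2$ has a fixed sign and is bounded away from zero on the segment. This contradicts the boundedness of $z_2$. $\square$

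**Theorem 6.3** *For every $\alpha>0$ there is a matrix game with a pure strategy $e_0$ such that*

$$e_0\cdot Ax>x\cdot Ax\qquad\text{for all }x\in\Delta\setminus\{e_0\},$$

*and $e_0$ is not Lyapunov stable for (7). In particular, an ESS that is the only symmetric equilibrium of its game can be unstable for the Smith dynamics.*

*Proof.* The game has $3N+2$ strategies: one each of types $0$ and $4$, and $N$ identical copies of each of the types $1,2,3$. Let $x_i$ now denote the total frequency of type $i$, and put $Z=x_1+x_2+x_3$. The payoffs are

$$\pi_0=0,\qquad\pi_i=-x_i-3x_{i+1}\quad(i=1,2,3\ \bmod 3),\qquad\pi_4=ax_1-bx_4 .$$

We shall choose $a>0$ and $b>a^2/4$. Then (20) shows that the mean payoff is at most $-Z^2+aZx_4-bx_4^2$, which is negative except at $e_0$. This proves the displayed inequality. It implies that $e_0$ is an ESS and that there is no other symmetric equilibrium.

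*The equations.* For $Z>0$ introduce

$$z=(x_1,x_2,x_3)/Z,\qquad v=bx_4/Z,\qquad d=az_1-v .$$

Thus $\pi_4=Zd$, and $\pi_i=Z\rho_i$ with $-3\le\rho_i\le0$ for $i=1,2,3$. Abbreviate

$$h_i=\phi(\rho_i-d),\qquad l_i=\phi(-\rho_i)+\phi(d-\rho_i),\qquad h=\sum_{i=1}^3h_i,\qquad l=\sum_{i=1}^3z_il_i .$$

Change time by $ds=NZ^\alpha dt$, and let a prime now mean $d/ds$. Summing (7) over the copies gives

$$\frac{x_i'}{Z}=g_i(z)+\frac vb h_i-\frac{z_il_i}N\qquad(i=1,2,3),$$

$$x_4'=\frac{x_0}N\phi(d)+\frac ZN\sum_{i=1}^3z_i\phi(d-\rho_i)-x_4h-\frac{x_4}N\phi(-d).$$

Consequently

$$(\log Z)'=\frac{vh}b-\frac lN, \tag{21}$$

$$z_i'=g_i(z)+\frac vb(h_i-z_ih)-\frac{z_i}N(l_i-l), \tag{22}$$

$$v'=\frac{bx_0}{NZ}\phi(d)-\Big(1+\frac vb\Big)vh+R, \tag{23}$$

where

$$R=\frac bN\sum_{i=1}^3z_i\phi(d-\rho_i)+\frac vN\big(l-\phi(-d)\big).$$

There is a constant $C$, depending only on $a$ and $\alpha$, such that for $0\le v\le a+4$ and $b\ge1$,

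$$l\le C,\qquad|z'-g(z)|\le C\Big(\frac1b+\frac1N\Big),\qquad|R|\le\frac{Cb}N .$$

*The parameters.* Take $\Gamma$ and $\gamma$ from Lemma 6.2, and choose successively

$$T=\frac1\gamma,\qquad a=\frac7\gamma,\qquad M=a\big(1+\max|g|\big),$$

$$b>\max\Big\{\frac{a^2}4,\ a+4,\ \frac{2C}\gamma\Big\},\qquad N\ge2CbTM .$$

Then $M\ge7$, and whenever $v\le a+4$ we have

$$|z'-g(z)|\le\gamma,\qquad|az_1'|\le M,\qquad\frac vb\le1,\qquad|R|\le\frac1{2TM},\qquad\frac lN\le\frac1{2bTM}. \tag{24}$$

*An invariant region.* The set $W=\{x:bx_0>(M+1)NZ\}$ is a neighbourhood of $e_0$. There are initial points arbitrarily close to $e_0$ with $Z>0$, $z\in\Gamma$ and $v=az_1$. We show that every solution from such a point leaves $W$.

Suppose one of them stays in $W$. Since $\dot Z\ge-\mathrm{const}\cdot Z$, it has $Z>0$ at all times. We claim that throughout

$$z\in\Gamma,\qquad az_1-1\le v\le a+4 . \tag{25}$$

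At $v=a+4$ we have $d\le-4$, hence $\phi(d)=0$ and $h\ge1$. So (23) gives $v'<0$, and the upper bound on $v$ persists. Thus (24) holds at all times, and $z\in\Gamma$ by the lemma. At $v=az_1-1$ we have $\phi(d)=1$ and $h=0$. So (23) gives $v'>M\ge az_1'$, and the lower bound persists as well.

By (21) and (24), $Z$ stays bounded away from zero on bounded $s$-intervals. Therefore $s\to\infty$ as $t\to\infty$.

*Growth.* We claim that on every $s$-interval of length $T$,

$$\int vh\,ds\ge\frac1M . \tag{26}$$

Suppose not. By the lemma the interval contains $s_1<s_2$ with $az_1(s_2)\le az_1(s_1)-7$. For $s\in[s_1,s_2]$, (23)–(25) give

$$v(s)\ge v(s_1)-\frac2M-\frac1{2M}\ge az_1(s_1)-2 .$$

Since $|az_1'|\le M$, the interval $[s_2-1/M,\,s_2]$ is contained in $[s_1,s_2]$, and on it $az_1(s)\le az_1(s_1)-6$. There we have $v\ge az_1+4$, hence $h\ge1$ and $vh\ge1$. This gives (26) after all.

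By (21), (24) and (26), $\log Z$ increases by at least $1/(2bM)$ over each interval of length $T$. This is impossible, since $Z\le1$. $\square$

## 7 Conclusion

For regular ESS, the BNN and the Smith dynamics lead to the same local conclusion. Without regularity they differ. Every ESS is locally asymptotically stable for BNN, just as for the replicator and the best response dynamics. The same is true for the family (5) with rates that are nondecreasing near zero. Under the Smith dynamics, an ESS can be unstable even if it does better than every other population against that population. Under the logit dynamics, an ESS need not generate any stable rest point for small noise.

Our positive results concern one population. Sandholm's theorem for regular ESS also allows several populations and nonmonotone Lipschitz rates. We have not decided whether a mixed, nonregular ESS is always stable for (5) when the rates fail to be monotone on every interval $[0,\eta]$. The game in Theorem 6.3 is large, and it would be interesting to know the least number of strategies for which an ESS can be unstable under the Smith dynamics.

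## References

[1] Berger, U., Hofbauer, J. (1998): The Nash dynamics. Preprint, as reported in [6].

[2] Berger, U., Hofbauer, J. (2006): Irrational behavior in the Brown–von Neumann–Nash dynamics. *Games Econ. Behav.* **56**, 1–6.

[3] Brown, G. W., von Neumann, J. (1950): Solutions of games by differential equations. *Ann. Math. Studies* **24**, 73–79.

[4] Fudenberg, D., Levine, D. K. (1998): *The Theory of Learning in Games.* MIT Press.

[5] Hofbauer, J. (1995): Stability for the best response dynamics. Preprint, as reported in [6].

[6] Hofbauer, J. (2000): From Nash and Brown to Maynard Smith: Equilibria, dynamics and ESS. *Selection* **1**, 81–88.

[7] Hofbauer, J., Sandholm, W. H. (2009): Stable games and their dynamics. *J. Econ. Theory* **144**, 1665–1693.

[8] Hofbauer, J., Sandholm, W. H. (2011): Survival of dominated strategies under evolutionary dynamics. *Theoretical Economics* **6**, 341–377.

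[9] Hofbauer, J., Schuster, P., Sigmund, K. (1979): A note on evolutionary stable strategies and game dynamics. *J. Theor. Biol.* **81**, 609–612.

[10] Hopkins, E. (1999): A note on best response dynamics. *Games Econ. Behav.* **29**, 138–150.

[11] Maynard Smith, J., Price, G. R. (1973): The logic of animal conflict. *Nature* **246**, 15–18.

[12] Nash, J. (1951): Non-cooperative games. *Ann. Math.* **54**, 286–295.

[13] Sandholm, W. H. (2010): Local stability under evolutionary game dynamics. *Theoretical Economics* **5**, 27–50.

[14] Smith, M. J. (1984): The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov. *Transportation Science* **18**, 245–252.

[15] Taylor, P. D., Jonker, L. B. (1978): Evolutionarily stable strategies and game dynamics. *Math. Biosci.* **40**, 145–156.

[16] Zeeman, E. C. (1980): Population dynamics from game theory. In: *Global Theory of Dynamical Systems*, Lecture Notes in Math. **819**, 471–497. Springer.

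[17] Zusai, D. (2020a): Gains in evolutionary dynamics: A unifying and intuitive approach to linking static and dynamic stability. arXiv:1805.04898.

[18] Zusai, D. (2020b): On forward invariance in Lyapunov stability theorem for local stability. arXiv:2006.04280.
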